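# The Supervision Frontier: How Many Outcome and Process Labels Credit Assignment Needs

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that can restart a multi-stage process from any intermediate state can spend rollouts in place of step-level annotation. We determine how far this substitution goes, for every time-homogeneous finite-state process and over all adaptive strategies. The task is to decide whether a step lying $D$ stages before the outcome was valid. First, the Supervision Frontier: up to polylogarithmic factors, the sufficient polynomial budgets of outcome and process labels form a staircase with corners $(D^i,D^j)$. The exponents are integers, computed by a finite partition refinement, and below the staircase every test is exponentially close to guessing. Second, an Outcome Trichotomy: with outcome labels alone, the cost is $D^{k+o(1)}$ for an integer $k$, exponential, or infinite. Every $k\ge1$ occurs in a process where all fixed rollout designs need exponentially many labels. Third, a Realization Theorem identifies exactly which staircases occur. Fourth, a Station Dichotomy: polynomial cost requires either a bounded number of inspection stations or $\Omega(D/\log D)$ of them.

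## 1. Introduction

When a long derivation ends in a wrong answer, can further sampling reveal whether an early line was sound, or must a verifier examine the intermediate work? If a verifier is needed, how often must it be called? How many rollouts is one call worth?

Emadi (2026) posed the choice between outcome and process supervision as a testing problem on a Markov chain of abstract states. If every stage contracts $\chi^2$-divergence by a factor $\eta<1$, testing a step $D$ stages before the outcome takes $\Omega(\eta^{-D})$ independent outcomes. A budget of $n$ outcomes therefore reaches back $O(\log n)$ stages, a distance called the critical horizon.

That analysis concerns independent trajectories and contracting kernels. Automated labeling methods restart from intermediate states (Wang et al. 2024, Kazemnejad et al. 2024), and some choose each restart from earlier outcomes (Luo et al. 2024). A process that makes irreversible commitments need not contract at all. In this wider setting, decay of the outcome signal does not decide whether outcomes suffice.

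Consider a solver with four states. It is either still working, correctly or incorrectly, or committed to a guess, right or wrong. At each step a working solver commits to a fair guess with probability $1/2$. A solver that works to the end succeeds exactly when its work was correct. The success probabilities from the two working states differ by $2^{-D}$.

Yet $O(D\log D)$ outcomes tell these states apart. Rollouts from a committed state always agree, while rollouts from a working state often disagree. The learner can thus detect commitment, discard the step that caused it, and *steer* a working solver to the end.

This mechanism can be nested. A feature that is readable by steering can itself be used to steer, at a further factor of $D$ in cost. Our main theorem shows that nested steering is optimal, up to logarithms, for every finite-state process.

**Summary of contributions.**

- **Supervision Frontier** (Section 3). For each pair of integers $(i,j)$, either about $D^i$ outcome labels and $D^j$ process labels suffice, or $cD^{i+1}$ and $cD^{j+1}$ are useless. A finite computation decides which.
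- **Outcome Trichotomy** (Section 4). With outcomes alone, a step that can be tested at all has an unbounded critical horizon, or one equal to $n^{1/k+o(1)}$ for an integer $k$, or one of order $\log n$. Only adaptive search reaches the intermediate regimes.
- **Realization Theorem** (Section 5.2). We characterize all possible trade-offs between the two kinds of label. Contracting processes allow no trade-off, and they can require $D^k$ process labels for any $k$.
- **Station Dichotomy** (Section 5.3). A step is testable at polynomial cost with a bounded number of stations, or else it needs $\Omega(D/\log D)$ stations.

### 1.1 Literature Review

Jia et al. (2025) show that outcome and process feedback are polynomially equivalent under coverage assumptions. Chen et al. (2025) construct problems where they are exponentially separated. Both study policy learning over a class of problems. We determine the cost of testing one step in each given process.

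Larsen and Skou (1991) showed that tests which copy a running process detect exactly the differences captured by probabilistic bisimulation, a form of lumpability (Kemeny and Snell 1960). Lemma 1 is a finite-horizon version of this fact. Tests on a fixed tree are the subject of the reconstruction problem (Evans et al. 2000, Mossel and Peres 2003).

The closest work is Azarmehr et al. (2026), on identifying the initial state of a partially observed chain with rewinding. For a chain with $N$ states and adaptive query complexity $Q$, they give a non-adaptive algorithm of cost $c(N)Q^{O(N)}$ and show that a polynomial loss is necessary. Two ingredients of our upper bound appear there. One is building identifiers for finer partitions from identifiers for coarser ones. The other is rewinding after an unwanted transition, an idea related to that of Aldous and Vazirani (1994).

Encoding a horizon in their model takes $N=\Theta(D)$ states, so their general bound does not distinguish polynomial from exponential growth in $D$. Our contribution is the exact degree of growth, jointly for two kinds of label, and in particular the lower bounds for every degree.

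We also use the support-pumping argument for products of stochastic matrices (Paz 1971, Blondel and Olshevsky 2014) and the coalescing random maps of Propp and Wilson (1996).

### 1.2 Paper Organization

Section 2 sets up the model, and Section 3 states the main theorem. Section 4 treats outcome supervision alone, and Section 5 treats inspection design. All proofs are in the Electronic Companion.

## 2. Problem Formulation

### 2.1 Multi-Stage Processes with Restarts

**Definition 1 (Process).** A process consists of a finite set $\mathcal Z$ of abstract states, a stochastic matrix $K_a$ for each action $a$ in a finite set, an outcome function $g:\mathcal Z\to[0,1]$, and a verifier $v:\mathcal Z\to[0,1]$.

A fixed policy corresponds to a single action. Periodic stage patterns and persistent verifier errors can be included in the state.

**Definition 2 (Strategy).** The learner knows the process. It starts with a root node of *height* $D$ whose hidden state is $z_0$ or $z_1$. It may perform the following operations, adaptively and with randomization.

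- *Extend* a node of height $d\ge1$ and state $z$ with an action $a$. This creates a child of height $d-1$ whose hidden state is a fresh draw from $K_a(z,\cdot)$.
- Request an *outcome label* at a node of height $0$ and state $z$. This is a fresh Bernoulli$(g(z))$ bit.
- Request a *process label* at any node, of state $z$. This is a fresh Bernoulli$(v(z))$ bit.

The learner then outputs a bit. It has *budget* $(n,m)$ if it never uses more than $n$ outcome labels or $m$ process labels. Its *advantage* is the absolute difference between its probabilities of outputting $1$ under $z_0$ and $z_1$. It *succeeds* if it errs with probability at most $1/3$ under each.

Extensions are free and reveal nothing. Only $(n+m)D$ of them can matter, so charging for them would not change which problems have polynomial cost. As in the testing problem of Emadi (2026), all evidence comes from labels. Raw intermediate states serve only as restart points.

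That paper's hypotheses are two laws for the state after step $t$ of $H$. To represent them, add states $z_0,z_1$ with these laws as their rows and with equal verifier values, and set $D=H-t+1$.

### 2.2 Partitions

Write $\Pi\preceq\Pi'$ if the partition $\Pi'$ refines $\Pi$, and write $\Pi\vee\Pi'$ for the common refinement. Let $V$ be the partition into level sets of $v$. Let $\operatorname{split}(\Pi)$ put $y$ and $y'$ together when

$$K_a(y,C)=K_a(y',C)\quad\text{for all actions } a \text{ and all } C\in\Pi .$$

The partition $\Pi$ is *lumpable* if $\operatorname{split}(\Pi)\preceq\Pi$. In that case $K_a(C,C')$ is well defined for classes $C,C'$. Iterating $\Pi\mapsto\Pi\vee\operatorname{split}(\Pi)$ gives the coarsest lumpable refinement $\operatorname{cl}(\Pi)$.

### 2.3 What Unlimited Labels Reveal

A superscript $\iota=1$ means that process labels are allowed, and $\iota=0$ that they are not. Let $Q^0_0$ be the partition into level sets of $g$, and put

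$$Q^1_0=Q^0_0\vee V,\qquad Q^0_{d+1}=\operatorname{split}(Q^0_d),\qquad Q^1_{d+1}=\operatorname{split}(Q^1_d)\vee V .$$

**Lemma 1 (Unlimited Labels).** Consider strategies of type $\iota$ applied to a node of height $d$.

(a) The law of the labels depends only on the $Q^\iota_d$-class of the node's state.

(b) This class can be found with probability at least $2/3$ using $C^{d+1}$ labels, where $C$ depends only on the process.

There are finitely many partitions, so some $p\ge1$ satisfies $Q^\iota_{d+p}=Q^\iota_d$ for both $\iota$ and all $d\ge p$. From now on we append to each state its *phase*, the height modulo $p$. The state space becomes $\mathcal X=\mathcal Z\times\mathbb Z_p$, and every transition lowers the phase by one. We use the following lumpable partitions of $\mathcal X$.

- $T$ records only the phase.
- $B=\operatorname{cl}(T\vee V)$ records what process labels alone can reveal.
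- $E^\iota$ records the phase $r\in\{0,\dots,p-1\}$ and the class in $Q^\iota_{p+r}$.

They satisfy $T\preceq E^0\preceq E^1$ and $B\preceq E^1$. We fix a phase $r$, let $D$ range over the integers congruent to $r$, and write $x_0=(z_0,r)$ and $x_1=(z_1,r)$.

## 3. The Supervision Frontier: How Many Labels a Step Needs

We first describe what a learner gains by steering with a partition that it can already read. Iterating this operation gives the frontier. *See Appendix A for proofs.*

### 3.1 Steering

Let $T\preceq\Pi\preceq E$, with $\Pi$ and $E$ lumpable.

**Definition 3 (Steering Word).** A *$\Pi$-word* from a class $C_0$ is a sequence $w=(a_1,C_1),\dots,(a_\ell,C_\ell)$ of actions and $\Pi$-classes with $K_{a_t}(C_{t-1},C_t)>0$ for all $t$. Its $t$-th letter acts by the stochastic matrix

$$M_t(x,y)=\frac{K_{a_t}(x,y)}{K_{a_t}(C_{t-1},C_t)},\qquad x\in C_{t-1},\ y\in C_t .$$

Set $M_w=M_1\cdots M_\ell$.

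By lumpability, $M_w(x,\cdot)$ is the law of the final state conditional on following the classes of $w$. For $x,x'$ in one class of $\Pi$, let

$$\delta_\ell(x,x')=\max_{|w|=\ell}\ \mathrm{TV}_E\big(M_w(x,\cdot),M_w(x',\cdot)\big),$$

where $\mathrm{TV}_E$ is the total variation distance between the induced laws on $E$-classes. Each letter induces a stochastic matrix on $E$-classes, so $\delta_\ell$ is nonincreasing in $\ell$.

**Definition 4 (Steering Refinement).** The partition $S(\Pi,E)$ puts $x$ and $x'$ together when they share a $\Pi$-class and $\delta_\ell(x,x')\to0$. Set

$$\Phi_0(\Pi)=\operatorname{cl}\big(S(\Pi,E^0)\big),\qquad \Phi_1(\Pi)=\operatorname{cl}\big(S(\Pi,E^1)\vee B\big).$$

Thus $S$ separates two states when some way of steering preserves their difference over any distance. For lumpable $\Pi$ with $T\preceq\Pi\preceq E^\iota$, we have $\Pi\preceq S(\Pi,E^\iota)\preceq\Phi_\iota(\Pi)\preceq E^\iota$.

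**Definition 5 (Feasible Set).** Put $\Pi_{-1,-1}=T$. For $i,j\ge0$, put

$$\Pi_{-1,j}=B,\qquad \Pi_{i,-1}=\Phi_0(\Pi_{i-1,-1}),\qquad \Pi_{i,j}=\Phi_1(\Pi_{i-1,j-1}).$$

The *feasible set* $\mathcal F$ consists of the pairs $i,j\ge-1$ for which $\Pi_{i,j}$ separates $x_0$ from $x_1$. Its minimal elements are its *corners*.

**Proposition 1 (Structure).** The partitions $\Pi_{i,j}$ are nondecreasing in each index, so $\mathcal F$ is upward closed. Every corner satisfies $j\le i+1$ and $i\le2|\mathcal X|$. For a process with rational entries, $\mathcal F$ is computable.

### 3.2 The Frontier Theorem

**Theorem 1 (Supervision Frontier).** Fix a process and integers $i,j\ge-1$. There are constants $0<c<1<C$ such that the following hold for all large $D$.

(a) **Achievability.** If $(i,j)\in\mathcal F$, some strategy succeeds with

$$n\le C(D\log D)^i,\qquad m\le C(D\log D)^j .$$

(b) **Lower bound.** If $(i,j)\notin\mathcal F$, every strategy with

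$$n\le cD^{i+1},\qquad m\le cD^{j+1}$$

has advantage at most $e^{-cD}$.

(c) **Exponential gap.** If $(i',j)\notin\mathcal F$ for every $i'$, the bound in (b) holds for $n\le e^{cD}$ and $m\le cD^{j+1}$. If $\mathcal F$ is empty, it holds for $n,m\le e^{cD}$.

An index of $-1$ means that no labels of that kind are used. For non-integer $\alpha,\beta>0$, the budget $(D^\alpha,D^\beta)$ suffices exactly when $(\lfloor\alpha\rfloor,\lfloor\beta\rfloor)\in\mathcal F$.

In particular, the useful amounts of annotation are widely spaced. Either a bounded number of process labels suffices, together with polynomially many outcomes, or $cD$ process labels fail even with $e^{cD}$ outcomes.

The lower bound cuts the learner's tree at half depth. By induction, a subtree below the cut that receives few labels reveals only a coarse class. A budget one power of $D$ larger pays for only $\varepsilon D$ heavily labeled subtrees. The paths to these subtrees consist mostly of long unbranched stretches, along which the signal decays however the learner steers. This decay outweighs a union bound over the answers that the subtrees can give.

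**Remark 1 (Perturbations).** Suppose the true kernels vary by stage, with every row within $\varepsilon$ of the nominal row in total variation. Coupling the at most $(n+m)D$ relevant transitions shows that any advantage changes by at most $2(n+m)D\varepsilon$. The polynomial part of the classification therefore persists under sufficiently small inverse-polynomial perturbations.

## 4. When Outcome Supervision Suffices

Let $n^*(D)$ be the least number of outcome labels with which a strategy succeeds without process labels. Define the *rank* as the least $k$ with $(k,-1)\in\mathcal F$, or $\infty$ if there is none. *See Appendix B for proofs.*

**Corollary 1 (Outcome Trichotomy).** Exactly one of the following holds, with bounds valid for all large $D$.

1. The rank $k$ is finite, and $cD^k\le n^*(D)\le C(D\log D)^k$.
2. The rank is infinite, $E^0$ separates $x_0$ from $x_1$, and $e^{cD}\le n^*(D)\le e^{CD}$.
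3. $E^0$ does not separate them, and no number of outcome labels suffices.

Inverting these bounds gives the critical horizon under optimal search. It is unbounded at rank $0$ once $n$ exceeds a constant. It is $n^{1/k+o(1)}$ at rank $k\ge1$, and $\Theta(\log n)$ in case 2.

A *fixed design* chooses its tree and label requests before seeing any label. Independent rollouts are a fixed design, and so is a prescribed number of completions from every prefix.

**Proposition 2 (Fixed Designs).** Suppose there is one action and the rank is not $0$. Every fixed design with $n$ outcome labels and no process labels has advantage at most $Cne^{-cD}$.

For a fixed policy, adaptivity therefore gives an exponential saving at every finite positive rank.

**Example 1 (Precedence Chains).** Fix $k\ge0$. A state is a pair $(\ell,b)$ with level $\ell\in\{0,\dots,k\}$ and bit $b$, and $g(\ell,b)=b$. Each step draws $U$ uniformly from $\{0,\dots,k\}$. If $U<\ell$, the level becomes $U$ and the bit is replaced by a fair coin. Otherwise nothing changes.

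The success probabilities from $(k,0)$ and $(k,1)$ differ by $(k+1)^{-D}$, and this pair has rank exactly $k$ (Appendix C). The solver in Section 1 is the case $k=1$.

## 5. Inspection Design

We now ask how process labels trade against outcome labels, and where they must be collected. *See Appendix C for proofs.*

### 5.1 Contracting Processes

Call a one-action process *mixing* if the total variation distance between any two rows of $K^\ell$, on $\mathcal Z$, tends to zero. The assumption $\eta_{\chi^2}(K)<1$ of Emadi (2026) implies mixing. Adding the states $z_0,z_1$ as in Section 2.1 preserves it.

**Corollary 2 (No Trade-off Under Mixing).** For a mixing process, $\mathcal F$ is empty or has a single corner $(k-1,k)$ with $k\ge0$. Every $k$ occurs for a process with $2k+2$ states and $\eta_{\chi^2}(K)<1$.

For $k=2$ this is a contracting process with six states in which one step can be tested at polynomial cost, but only with $\Omega(D^2)$ process labels.

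### 5.2 All Possible Trade-offs

**Theorem 2 (Realization).** A subset of $\{-1,0,1,\dots\}^2$ is the feasible set of some testing problem if and only if it is upward closed, omits $(-1,-1)$, and has $j\le i+1$ at every minimal element $(i,j)$.

For example, some process has the corners $(5,-1)$, $(3,0)$ and $(1,2)$. Up to logarithms, it can be tested with $D^5$ outcomes alone, with $D^3$ outcomes and a bounded number of process labels, or with $D$ outcomes and $D^2$ process labels. No budget below this staircase works.

### 5.3 Station Placement

Suppose process labels are available only at a set of heights fixed in advance, called *stations*. Let $\Pi^*$ be the limit of iterating $\Pi\mapsto\operatorname{cl}(S(\Pi,E^1))$ from $T$, and let $\Lambda=\operatorname{cl}(\Pi^*\vee B)$.

**Theorem 3 (Station Dichotomy).** There are constants $c,C>0$ with the following properties for all large $D$.

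(a) If $\Lambda$ separates $x_0$ from $x_1$, a strategy with polynomially many labels succeeds using stations only at the $C$ highest and the $C$ lowest heights.

(b) Otherwise, if $G$ consecutive heights have no station, every strategy with $N$ labels in total has advantage at most $CN^2e^{-cG}$. A polynomial budget then requires $\Omega(D/\log D)$ stations.

Emadi (2026) derives this density for testing all steps of a contracting process from independent trajectories. Theorem 3 says exactly when a single step already requires it, against every adaptive strategy.

## 6. Conclusion

**What determines the cost.** The cost of testing a step is set by how many rounds of steering are needed to expose it, and by which labels each round uses. Each round multiplies the cost by about $D$. If the refinement stops before separating the hypotheses, no polynomial budget works.

**Implications for supervision.** Nearly identical success probabilities do not show that annotation is necessary. Outcomes may still identify the features needed for steering. A verifier that cannot judge the step in question can be valuable for the same reason.

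**Limitations and future directions.** The upper and lower bounds differ by polylogarithmic factors, and their constants depend on the process. The upper bounds assume known dynamics. The lower bounds do not cover information read from raw states, except as represented by $v$. Unknown dynamics and arbitrary stage-dependent kernels remain open.

## References

Aldous D, Vazirani U (1994) "Go with the winners" algorithms. *Proc. FOCS*.

Azarmehr A, Behnezhad S, Ghafari A, Sudan M (2026) Markov chains with rewinding. arXiv:2602.16028.

Blondel VD, Olshevsky A (2014) How to decide consensus? A combinatorial necessary and sufficient condition and a proof that consensus is decidable but NP-hard. *SIAM J. Control Optim.* 52(5).

Chen F, Jia Z, Rakhlin A, Xie T (2025) Outcome-based online reinforcement learning: Algorithms and fundamental limits. Preprint.

Emadi S (2026) The critical horizon: Inspection design principles for multi-stage operations and deep reasoning. arXiv:2602.09394.

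Evans W, Kenyon C, Peres Y, Schulman LJ (2000) Broadcasting on trees and the Ising model. *Ann. Appl. Probab.* 10(2).

Jia Z, Rakhlin A, Xie T (2025) Do we need to verify step by step? Rethinking process supervision from a theoretical perspective. *Proc. ICML*.

Kazemnejad A, et al. (2024) VinePPO: Unlocking RL potential for LLM reasoning through refined credit assignment. arXiv:2410.01679.

Kemeny JG, Snell JL (1960) *Finite Markov Chains*. Van Nostrand.

Larsen KG, Skou A (1991) Bisimulation through probabilistic testing. *Inform. Comput.* 94(1).

Luo L, et al. (2024) Improve mathematical reasoning in language models by automated process supervision. arXiv:2406.06592.

Mossel E, Peres Y (2003) Information flow on trees. *Ann. Appl. Probab.* 13(3).

Paz A (1971) *Introduction to Probabilistic Automata*. Academic Press.

Propp JG, Wilson DB (1996) Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures Algorithms* 9.

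Wang P, et al. (2024) Math-Shepherd: Verify and reinforce LLMs step-by-step without human annotations. *Proc. ACL*.

---

# Electronic Companion

Constants depend on the process and on $i,j$, but never on heights or budgets.

## Appendix A. Proofs for Sections 2 and 3 (Supervision Frontier)

### A.1 Identifiers and the Upper Bound

An *identifier* for $\Pi$ at height $d$ takes a node of height $d$ and returns its $\Pi$-class with probability at least $2/3$, whatever its state. A *probe* takes a node and accepts or rejects.

All procedures below have worst-case budgets and use only new descendants and new labels. Repeated calls are therefore independent given the node's state. In particular, $O(\log(1/\varepsilon))$ calls reduce an identifier's error to $\varepsilon$, and identifiers for two partitions give one for their common refinement.

*From probes to identifiers.* Take a bounded number of probes and a constant $\gamma>0$. Suppose that for any two possible states in different $\Pi$-classes, some probe's acceptance probabilities differ by at least $\gamma$. With $O(1)$ calls, estimate all acceptance probabilities to within $\gamma/3$, with probability at least $2/3$. Return the class of any state whose acceptance probabilities are all within $\gamma/3$ of the estimates. This is an identifier for $\Pi$.

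*Splitting.* Let $\gamma>0$ be a lower bound on all nonzero differences $|K_a(y,C)-K_a(y',C)|$, over all actions, states and sets $C$. For an action $a$ and $C\in\Pi$, use the following probe. Extend with $a$, identify the child's class with error at most $\gamma/4$, and accept if the answer is $C$.

These probes separate the classes of $\operatorname{split}(\Pi)$ by at least $\gamma/2$. Hence $\operatorname{split}(\Pi)$ can be identified at height $d$ with $O(1)$ calls to a $\Pi$-identifier at height $d-1$. By iteration, $\operatorname{cl}(\Pi)$ can be identified at height $d$ with $O(1)$ calls to $\Pi$-identifiers at heights in $[d-|\mathcal X|,d]$.

**Proof of Lemma 1.** Assign each node of height $e$ its $Q^\iota_e$-class. The law of a child's class depends only on the action and the parent's class. The law of each permitted label depends only on the class of its node. This proves (a).

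A single label is a probe. So the level sets of $g$ at height $0$, and those of $v$ at any height, can be identified with $O(1)$ labels. Each further height multiplies the cost by a constant, which proves (b). ∎

**Lemma 2 (Steering).** Let $\Pi$ be lumpable with $T\preceq\Pi\preceq E^\iota$. Suppose $\Pi$ has identifiers at all heights at least $f$, where $f\ge p$ is a constant. Then $S(\Pi,E^\iota)$ has an identifier at each height $d>f$ that makes $O(d\log d)$ calls to them. It uses $O(1)$ further labels, all at heights at most $f$, and none of these is a process label if $\iota=0$.

**Proof.** The $\Pi$-identifier gives probes for states in different $\Pi$-classes. So let $x,x'$ share a $\Pi$-class, with $\lim_\ell\delta_\ell(x,x')=\gamma>0$. Choose a word $w$ of length $d-f$ and a union $W$ of $E^\iota$-classes such that

$$|M_w(x,W)-M_w(x',W)|\ge\gamma .$$

Consider first an ideal probe that knows all classes. For each letter $(a,C)$ of $w$, it extends the current node with $a$ until a child lies in $C$, and then moves to that child. At height $f$ it accepts if the state is in $W$. Started from $y\in\{x,x'\}$, it accepts with probability $M_w(y,W)$. It makes at most $d/\kappa$ extensions in expectation, where $\kappa$ is the least positive transition probability.

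The actual probe rejects if it needs more than $J=\lceil10d/(\kappa\gamma)\rceil$ such extensions. It identifies each child's $\Pi$-class with error at most $\gamma/(10J)$. It identifies the final $E^\iota$-class with error at most $\gamma/10$, using Lemma 1(b).

By Markov's inequality and a union bound, the two probes disagree with probability at most $3\gamma/10$. The actual probe therefore separates $x$ from $x'$ by at least $2\gamma/5$. It makes $O(J\log J)$ calls. ∎

**Proof of Theorem 1(a).** We show by induction on $i$ that $\Pi_{i,j}$ has identifiers with the stated budget at all large heights. The partition $T$ needs no labels, and $B$ needs $O(1)$ process labels.

By Lemma 2 and the closure construction, identifying $\Phi_\iota(\Pi)$ costs $O(d\log d)$ calls to $\Pi$-identifiers and $O(1)$ further labels. None of the further labels is a process label when $\iota=0$. The recursion in Definition 5 now gives the claim. If $(i,j)\in\mathcal F$, apply the identifier to the root. ∎

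### A.2 The Steering Game

Fix lumpable partitions $T\preceq\Pi\preceq\Pi'\preceq E$ with $S(\Pi,E)\preceq\Pi'$. In the *steering game of depth $h$*, the root is in one of two states from the same $\Pi'$-class. Nodes $h$ steps below the root are *floor nodes*.

The player creates a child, free of charge, by choosing a letter $(a,C')$ that is allowed from the parent's $\Pi$-class. The child's state is drawn from that letter's matrix. A *query* reveals either the $\Pi'$-class of any node or the $E$-class of a floor node.

The player can imitate an ordinary extension from class $C$ by drawing $C'$ with probability $K_a(C,C')$. It then knows the $\Pi$-class of every node without making a query.

**Lemma 3 (Few Queries).** There is a constant $L$ such that every player with at most $q$ queries has advantage at most $(8|\mathcal X|)^q\,2^{-h/L}$.

**Proof.** *Step 1: coupling along a word.* Choose $L$ so that $\delta_L(y,y')\le1/2$ whenever $y,y'$ share a $\Pi'$-class. For such a pair and any word $w$, lumpability implies that $M_w(y,\cdot)$ and $M_w(y',\cdot)$ give equal mass to each $\Pi'$-class.

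Couple the $E$-classes maximally inside each $\Pi'$-class. The endpoints then share a $\Pi'$-class, and their $E$-classes differ with probability equal to the $\mathrm{TV}_E$ distance. This probability is at most $1/2$ if $|w|=L$. It is zero if $y,y'$ already share an $E$-class.

Cut a general word into pieces of length $L$ and a remainder, and compose these couplings. The endpoints share a $\Pi'$-class, and their $E$-classes differ with probability at most $2^{-\lfloor|w|/L\rfloor}$.

*Step 2: a fixed tree.* Fix the letters and the queries in advance, and keep only the paths from the root to the queried nodes. Mark the root, the queried nodes and the branch points. Each path consists of at most $2q$ unbranched segments between marked nodes.

Apply Step 1 to each segment from the top down, independently given the states at its upper end. All $\Pi'$-answers then agree. A given floor answer differs with probability at most $2^{2q-h/L}$. So the two laws of the answers are within $q\,2^{2q-h/L}$ in total variation.

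*Step 3: adaptivity.* Fix the player's random bits. It is then a decision tree with at most $|\mathcal X|^q$ answer sequences. Each sequence determines all the letters and queries, and its probability equals its probability on the corresponding fixed tree. Summing Step 2 over the sequences bounds the advantage by $|\mathcal X|^q\,q\,2^{2q-h/L}$. Finally, $q\le2^q$. ∎

**Lemma 4 (Stable Partitions).** If $S(\Pi,E)=\Pi=\Pi'$, every player with at most $q$ queries has advantage at most $Cq\,e^{-ch}$.

**Proof.** Only floor queries are informative. Pass to the induced process on $E$-classes. Give each edge an independent random map, whose values at different states are drawn independently from the rows of the edge's matrix. A child's state is the image of its parent's state.

*Coalescence.* Take $L$ as in Lemma 3. Along any word of length $L$, any two states in its starting class have positive-probability paths to a common endpoint. Let these paths coincide after their first meeting. The random maps follow both paths with positive probability, and then they merge the two states.

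Repeat this at most $|\mathcal X|$ times. Along any word of length $L'=|\mathcal X|L$, the composite map is then constant with positive probability. There are finitely many such words, so this probability is at least some $\rho>0$.

*Exposure.* Let $J=\lfloor h/L'\rfloor$. For $0\le s\le J$, *layer $s$* consists of the nodes $sL'$ steps above the floor. The *block* of a node in layer $s<J$ is the path of $L'$ edges above it.

A floor node is *reached* when it is queried. When a node in layer $s<J$ is first reached, expose the maps on its block. If their composite is not constant, its ancestor in layer $s+1$ is also reached. Stop the game as soon as layer $J$ is reached.

Until the game is stopped, each answer is determined by the exposed maps. The run up to that time therefore does not depend on the root state. The advantage is at most the probability of reaching layer $J$.

*Counting.* Let $N_s$ be the number of reached nodes in layer $s$. Call such a node *fresh* if it is the first one reached in its layer below its layer-$(s+1)$ ancestor. There are at least $N_{s+1}$ fresh nodes in layer $s$.

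No map on a fresh node's block has been exposed before. Given the past, its composite is therefore constant with probability at least $\rho$. So the expected number of reached nodes in layer $s$ with constant composite is at least $\rho\,\mathbb EN_{s+1}$. At least $N_{s+1}$ other reached nodes in layer $s$ have non-constant composite. Hence

$$\mathbb EN_s\ge(1+\rho)\,\mathbb EN_{s+1}.$$

Since $N_0\le q$, we obtain $\Pr(N_J\ge1)\le q(1+\rho)^{-J}$. ∎

### A.3 The Lower Bounds

Consider the subtree of a node of height $d$, including that node. If the node has state $y$, each requested label in the subtree has a conditional law given the subtree's earlier operations and labels. Call this the *$y$-rule*, with a fair coin used after histories that are impossible under $y$. Given the states at height $d$, the subtrees answer independently by their rules. By Lemma 1(a), for $d\ge p$ and strategies of type $\iota$, the $y$-rule depends only on the $E^\iota$-class of $y$.

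**Lemma 5 (Replacement).** Fix a height $d$, a budget $(n',m')$, and a representative $\bar y$ for each state $y$ of that phase. Suppose no strategy with this budget has advantage above $\varepsilon$ between $y$ and $\bar y$ at height $d$.

Call a subtree at height $d$ *heavy* from the first request that takes it over this budget. Modify the experiment so that a subtree with top state $y$ answers by the $\bar y$-rule until it is heavy, and by the $y$-rule from then on. For a strategy with at most $N$ labels, this changes the probability of any output by at most $N\varepsilon$. The same holds if all strategies are confined to a given set of stations.

**Proof.** Order the subtrees by their first label request. At most $N$ of them receive one. Compare the experiments in which the first $t-1$ and the first $t$ subtrees are modified.

These agree until the first request in the $t$-th subtree. Condition on the record up to then, including that subtree's top state $y$. The rest of the experiment, stopped just before this subtree becomes heavy, is a randomized strategy with budget $(n',m')$ applied to it. The two stopped records are therefore within $\varepsilon$ in total variation. From any stopped record, the two experiments continue by the same rules. Sum over $t$. ∎

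**Proof of Theorem 1(b).** We prove the bound for every pair of root states in a common $\Pi_{i,j}$-class, by induction on $i$.

*Base case.* If $i=-1$, there are no outcome labels, because $c<1$. If also $j=-1$, there are no labels at all. If $j\ge0$, the law of the process labels depends only on the root's $B$-class, because $B$ is lumpable and determines $v$. The advantage is zero in both cases.

*Setup.* Let $i\ge0$, and put

$$j'=\max(j-1,-1),\quad \iota=\mathbf 1\{j\ge0\},\quad \Pi=\Pi_{i-1,j'},\quad \Pi'=\Pi_{i,j}=\Phi_\iota(\Pi).$$

Let $c'$ be the constant for $(i-1,j')$, and let $d=\lfloor D/2\rfloor$. Choose one representative in each $\Pi$-class. By induction, Lemma 5 applies with

$$n'=c'd^{\,i},\qquad m'=c'd^{\,j'+1},\qquad \varepsilon=e^{-c'd}.$$

*Simulation.* The modified experiment can be simulated in the steering game for $(\Pi,\Pi',E^\iota)$ with floor at height $d$. Extensions down to the floor are imitated as in Appendix A.2. Labels are handled as follows.

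- A subtree that is not heavy answers by the rule of its representative. This needs only its $\Pi$-class, which is free.
- When a subtree becomes heavy, one floor query gives its $E^\iota$-class. This determines its rule from then on.
- If $j\ge1$, a process label above the floor needs no query, because $B\preceq\Pi$.
- If $j=0$, a process label above the floor needs one $\Pi'$-query, because $B\preceq\Pi'$. There are at most $cD$ such labels.
- If $j=-1$, there are no process labels.

*Counting queries.* At most $n/n'+m/m'$ subtrees become heavy. Since $d\ge D/3$, the simulation makes

$$q\le c\,\Big(1+\frac{3^i+3^j}{c'}\Big)D$$

queries. Choose $c$ small enough that $(8|\mathcal X|)^q\le2^{D/(4L)}$. The game has depth at least $D/2$, so Lemmas 3 and 5 bound the original advantage by

$$2^{-D/(4L)}+2(n+m)e^{-c'd}.\tag{1}$$

For small $c$ and large $D$, this is at most $e^{-cD}$. ∎

**Proof of Theorem 1(c).** By the monotonicity in Proposition 1, $\Pi_{i,j}$ is eventually constant in $i$. Call its limit $\Pi_{\infty,j}$. We prove the first claim for all pairs in a common $\Pi_{\infty,j}$-class, by induction on $j$.

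The partition $\Pi=\Pi_{\infty,-1}$ is fixed by $\Phi_0$, so $S(\Pi,E^0)=\Pi$. Simulate an outcome-only strategy in the steering game with floor at height $p$, using at most one floor query per label. Lemma 4 bounds the advantage by $Cne^{-c_1(D-p)}$ for some $c_1>0$. This proves the case $j=-1$, for $c\le c_1/3$.

For $j\ge0$ we have $\Pi_{\infty,j}=\Phi_1(\Pi_{\infty,j-1})$. Repeat the proof of (b) with $n'=e^{c'd}$ and $c\le c'/5$. Then $n\le n'$, so only process labels can make a subtree heavy. The number of queries is at most $c(1+3^j/c')D$, and (1) is again at most $e^{-cD}$ for small $c$.

Finally, suppose $\mathcal F$ is empty, and let $\Pi$ be the limit of $\Pi_{i,i}$. It does not separate $x_0$ from $x_1$. It is fixed by $\Phi_1$, so $S(\Pi,E^1)=\Pi$ and $B\preceq\Pi$. In the game with floor at height $p$, process labels above the floor are free, and every other label needs at most one floor query. Apply Lemma 4. ∎

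### A.4 Structure and Computability

**Proof of Proposition 1.** *Monotonicity.* Take lumpable partitions with $\Pi_1\preceq\Pi_2$, $E_1\preceq E_2$ and $T\preceq\Pi_t\preceq E_t$. Let $x,x'$ share a $\Pi_2$-class. For a $\Pi_1$-word $w$, the law $M_w(x,\cdot)$ is a mixture of the laws $M_{w'}(x,\cdot)$ over the $\Pi_2$-words $w'$ that refine $w$. By lumpability, the weights are the same for $x$ and $x'$.

Convexity of total variation gives $S(\Pi_1,E_1)\preceq S(\Pi_2,E_2)$. Hence $\Phi_0$ and $\Phi_1$ are monotone, and $\Phi_0(\Pi)\preceq\Phi_1(\Pi)$. Also $T\preceq\Phi_0(\Pi)$ and $B\preceq\Phi_1(\Pi)$. Induction on $i$ now shows that $\Pi_{i,j}$ is nondecreasing in each index.

*Corners.* Unrolling Definition 5 gives

$$\Pi_{i,j}=\Phi_1^{\,j+1}\Phi_0^{\,i-j}(T)\ \ (j\le i),\qquad \Pi_{i,j}=\Phi_1^{\,i+1}(B)\ \ (j>i).$$

The second expression does not depend on $j$, so corners have $j\le i+1$. Each operator only refines, so its iterates stabilize within $|\mathcal X|$ steps. If $i>2|\mathcal X|$, one exponent exceeds $|\mathcal X|$. It can be lowered by one without changing the partition, so $(i,j)$ is not a corner.

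*Computability.* Let $L_0=4^{|\mathcal X|}$, and let $\Pi\preceq\Pi'\preceq E$ be lumpable. We claim that $S(\Pi,E)\preceq\Pi'$ exactly when $\delta_{L_0}<1$ on all pairs within $\Pi'$-classes.

If this condition holds, Step 1 of Lemma 3 applies with the largest such $\delta_{L_0}$ in place of $1/2$. It gives $\delta_\ell\to0$ on those pairs.

If $\delta_{L_0}(x,x')=1$, some word of length $L_0$ keeps the two supports, viewed as sets of $E$-classes, disjoint throughout. Some pair of supports occurs twice along this word. Repeating the part between the two occurrences shows that $\delta_\ell(x,x')=1$ for all $\ell$. This proves the claim.

Thus $\Phi_\iota(\Pi)$ is the coarsest lumpable partition between $\Pi$ and $E^\iota$ that passes a finite test and, if $\iota=1$, refines $B$. The period $p$ and the partitions $E^\iota$ and $B$ are found by finite iteration. The bound on the corners then makes $\mathcal F$ computable. ∎

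## Appendix B. Proofs for Section 4 (Outcome Supervision)

**Proof of Corollary 1.** For finite rank $k$, apply Theorem 1(a) to $(k,-1)$ and Theorem 1(b) to $(k-1,-1)$. Case 2 follows from Theorem 1(c) and Lemma 1(b). Case 3 is Lemma 1(a). The cases are exclusive because $\Pi_{i,-1}\preceq E^0$. ∎

**Proof of Proposition 2.** Work with the induced chain on $E^0$-classes. With one action, a $T$-word imposes no conditioning. So two states in a common $\Pi_{0,-1}$-class have $\ell$-step laws whose distance tends to zero.

Couple two copies of the chain as follows. Equal states move together. Distinct states that are both recurrent move independently. All other pairs move so as to remain in a common $\Pi_{0,-1}$-class, which lumpability permits.

Start from $(x_0,x_1)$. Almost surely both copies become recurrent, and at the first such time they share a $\Pi_{0,-1}$-class. They then lie in the same recurrent class and the same cyclic subclass, since otherwise their laws would stay at distance one. Hence they meet almost surely. The pair is a finite Markov chain, so the meeting time has an exponential tail.

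Apply this coupling along every edge of the fixed tree, down to height $p$. At most $n$ nodes at that height have labeled descendants. Each has different $E^0$-classes in the two copies with probability at most $Ce^{-cD}$. If none does, Lemma 1(a) lets us couple all labels to agree. ∎

## Appendix C. Proofs for Section 5 (Inspection Design)

### C.1 Two Families of Processes

Both families modify the precedence chain of Example 1. The two root states have level $k$ and differ only in $b$. For $0\le u\le k+1$, let $R_u$ be the partition that records $(\ell,b)$ when $\ell<u$ and puts all levels $\ell\ge u$ in one class. Each $R_u$ is lumpable, and only $R_{k+1}$ separates the root states.

**The masked family.** Fix $s\in\{0,\dots,k+1\}$. Add to the state a fair bit $\xi$ that is redrawn at every step, and set $v=\xi$. Set $g=b\oplus\xi$ at level $s$, and $g=b$ at the other levels. We show that $\mathcal F$ has the single corner $(k,k-s)$.

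Level $\ell$ is kept in one step with probability $\lambda_\ell=(k+1-\ell)/(k+1)$. These numbers are positive and distinct. After one step, $g$ has mean $\frac12+(b-\frac12)\lambda_\ell$ if $\ell\ne s$, and mean $\frac12$ if $\ell=s$. In the latter case $g\oplus v$ has mean $\frac12+(b-\frac12)\lambda_s$.

Hence $Q^0_1$ records $(\ell,b)$ except for $b$ at level $s$, and $Q^1_1$ records the whole state. Both partitions reproduce themselves. Indeed, $\ell$ is the highest level reachable in one step, and $b$ is preserved at that level. So we may take $p=1$. Write $R_u^+=R_u\vee V$. These partitions are lumpable, and $B=R_0^+$.

Now steer with $R_u$ or $R_u^+$, where $u\le k$. States that differ only in $\xi$ have identical rows, so consider two states at levels at least $u$.

- A word that leaves these levels enters a class that fixes $(\ell,b)$. The two laws then coincide.
- Along a word that stays in these levels, $U$ is uniform on $\{u,\dots,k\}$. A state at level $u$ keeps its bit forever. A state at a higher level falls to level $u$ with probability tending to one, and receives a fair bit.

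So steering separates $(u,0)$, $(u,1)$ and the set of higher levels when $E^\iota$ records $b$ at level $u$. Otherwise it separates nothing new. For $u\le k$, this gives

$$\Phi_0(R_u)=\begin{cases}R_{u+1},&u<s,\\ R_u,&u=s,\end{cases}\qquad \Phi_1(R_u)=\Phi_1(R_u^+)=R_{u+1}^+ .$$

By induction,

$$\Pi_{i,-1}=R_{\min(i+1,\,s)},\qquad \Pi_{i,j}=R^+_{\min(i+1,\ s+j+1,\ k+1)}\quad(j\ge0).$$

Therefore $(i,j)\in\mathcal F$ exactly when $i\ge k$ and $j\ge k-s$. For $s=k+1$ the bit $\xi$ affects no outcome, so the pair in Example 1 has rank $k$.

**The mixing family.** Take the chain of Example 1, but redraw $b$ at every step spent at level $0$. Keep $g=b$. Set $v=b$ at level $0$ and $v=1/2$ elsewhere.

Every row dominates $1/(k+1)$ times the uniform law on level $0$. Joint convexity of $\chi^2$ and data processing therefore give $\eta_{\chi^2}(K)\le k/(k+1)$.

The one-step calculation above shows that $p=1$ is valid and that $E^1$ records the whole state. Here $B=R_1$. The steering calculation applies unchanged for $1\le u\le k$ and gives $\Phi_1(R_u)=R_{u+1}$. So $k$ is the least $t$ for which $\Phi_1^t(B)$ separates the root states.

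### C.2 Proofs of the Design Results

**Proof of Corollary 2.** Mixing gives $S(T,E^\iota)=T$. Hence $\Pi_{i,-1}=T$ and $\Pi_{i,0}=B$ for every $i$. It follows that

$$\Pi_{i,j}=\Phi_1^{\min(i+1,\,j)}(B)\qquad(j\ge0).$$

If no iterate $\Phi_1^t(B)$ separates $x_0$ from $x_1$, then $\mathcal F$ is empty. Otherwise let $k$ be the least such $t$. Then $\mathcal F=\{(i,j):i\ge k-1,\ j\ge k\}$. The mixing family realizes every $k$. ∎

**Proof of Theorem 2.** Necessity follows from Proposition 1 and the fact that $T$ does not separate $x_0$ from $x_1$.

For sufficiency, constant $g$ and $v$ give the empty set. Any other admissible set has finitely many minimal elements. Realize each minimal element $(i,j)$ by its own chain. If $j\le i$, use the masked family with $k=i$ and $s=i-j$. If $j=i+1$, use the mixing family with $k=j$.

Take the disjoint union of these chains, with one action per chain. Actions have no effect inside the chains. Add states $z_0,z_1$ with $g=v=0$, which action $a$ sends to the two respective root states of chain $a$.

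If $(i,j)$ is feasible for one chain, the learner enters that chain and applies Theorem 1(a).

Suppose $(i,j)$ is feasible for none. Take budgets as in Theorem 1(b), small enough for all the chains at height $D-1$. At most $n+m$ children of the root have labeled subtrees. Switch their states from one hypothesis to the other, one at a time in order of first request. Each switch changes the output probability by at most $e^{-c(D-1)}$, so the total advantage tends to zero.

Theorem 1, applied to the combined process, now shows that its feasible set is the union of the feasible sets of the chains. ∎

**Proof of Theorem 3.** (a) Apply Lemma 2 and the closure construction at most $|\mathcal X|$ times. This gives identifiers for $\Pi^*$ with polynomial budgets, whose process labels all lie below a constant height. A $B$-identifier at height $d$ requests process labels only at heights in $[d-|\mathcal X|,d]$. So identifying $\Lambda$ at the root needs further stations only in $[D-2|\mathcal X|,D]$.

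(b) We may assume $G>p+1$, by enlarging $C$. Let $e$ be the highest of the $G$ heights, and put $f=\max(p,e-G)$. There is no station in $(f,e]$, and $e-f\ge G-p-1$.

We have $S(\Pi^*,E^1)=\Pi^*$. A strategy applied to a node of height $e$ can be simulated in the steering game with floor at height $f$, using at most one query per label. By Lemma 4, with budget $(N,N)$ its advantage between two states in one $\Pi^*$-class is $O(Ne^{-cG})$.

Apply Lemma 5 at height $e$ with this budget and one representative per $\Pi^*$-class. No subtree becomes heavy, and the output probabilities change by $O(N^2e^{-cG})$.

In the modified experiment, the subtrees at height $e$ answer according to their $\Pi^*$-classes. Process labels above that height depend only on $B$-classes. Both are determined by the lumpable partition $\Lambda$, which does not separate $x_0$ from $x_1$. The modified advantage is therefore zero, which proves the bound.

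Finally, $\sigma$ stations leave a gap of at least $(D+1-\sigma)/(\sigma+1)$ heights. Success with polynomial $N$ forces this gap to be $O(\log D)$, so $\sigma=\Omega(D/\log D)$. ∎
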